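# A Short Proof of the Trace Test for (Robust) Edge-Based SDP Relaxation of Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pong and Tseng [6] showed that, when distances are exact, a sensor has the same position in all solutions of the edge-based semidefinite programming (ESDP) relaxation if and only if its individual trace vanishes at an interior solution. We give a short proof, valid for every graph and every dimension. It reduces the relaxation to one scalar inequality per edge and then uses one midpoint and one translation. We also reprove their results on the analytic center of the robust ESDP relaxation, under their assumptions that every sensor is connected to an anchor and that the tolerances exceed the noise. Given the noiseless theorem and compactness, these results all follow from the first-order optimality condition at the center. Lastly, an example with four collinear sensors shows that the noiseless theorem fails for the full SDP relaxation.

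**Key words.** Sensor network localization, semidefinite programming relaxation, individual trace, analytic center, error bound.

## 1 Introduction

Sensor network localization asks for the positions of points in $\mathbb{R}^d$ $(d\ge1)$, given some of their mutual distances. Let $p_1,\dots,p_n$ be the true positions. The first $m$ points ("sensors") are to be located, and the others ("anchors") are known. Distances are measured along the edges of an undirected graph $\mathcal G=(\{1,\dots,n\},\mathcal A)$ in which no two anchors are adjacent. We write $\mathcal A^s$ for the set of edges between two sensors and $d_{ij}:=\|p_i-p_j\|$ for the *true* length of an edge. Its measured squared length is $d_{ij}^2+\delta_{ij}$, where $\delta=(\delta_{ij})_{(i,j)\in\mathcal A}$ is the noise.

The semidefinite programming (SDP) relaxation of Biswas and Ye [1] has the variable

$$
Z=\begin{pmatrix}Y&X^T\\X&I_d\end{pmatrix},\qquad X=\begin{pmatrix}x_1&\cdots&x_m\end{pmatrix},\qquad Y=Y^T=(y_{ij})_{1\le i,j\le m}, \tag{1}
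$$

and requires $Z\succeq0$. It represents the squared length of an edge by the affine function

$$
\ell_{ij}(Z):=\begin{cases}y_{ii}-2y_{ij}+y_{jj}&\text{if }(i,j)\in\mathcal A^s;\\ y_{ii}-2x_i^Tp_j+\|p_j\|^2&\text{if }i\le m<j.\end{cases} \tag{2}
$$

The ESDP relaxation of Wang, Zheng, Ye, and Boyd [11] constrains only small blocks of $Z$. Let $\mathcal B$ consist of the singletons $\{i\}$, $i\le m$, and the pairs $\{i,j\}$, $(i,j)\in\mathcal A^s$. For $b\in\mathcal B$, let

$$
Z_b:=\begin{pmatrix}Y_b&X_b^T\\X_b&I_d\end{pmatrix},
$$

where $Y_b$ is the principal submatrix of $Y$, and $X_b$ the column submatrix of $X$, indexed by $b$. Let $\mathcal F$ be the set of matrices (1) with $Z_b\succeq0$ for all $b\in\mathcal B$. The entries of $Y$ that lie in no block play no role and are fixed at zero. The ESDP relaxation is

$$
\min_{Z\in\mathcal F}\ \sum_{(i,j)\in\mathcal A}\left|\ell_{ij}(Z)-d_{ij}^2-\delta_{ij}\right|. \tag{3}
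$$

Define $Z^{\rm true}\in\mathcal F$ by $x_i=p_i$ and, within the blocks, $y_{ij}=p_i^Tp_j$. When $\delta=0$, its objective value is zero, so the solution set of (3) is the nonempty convex set

$$
\mathcal S:=\{Z\in\mathcal F\mid \ell_{ij}(Z)=d_{ij}^2\ \ \forall(i,j)\in\mathcal A\}. \tag{4}
$$

Points of its relative interior $\mathrm{ri}(\mathcal S)$ are called interior solutions. Since $Z^{\rm true}\in\mathcal S$, the sensors whose position is constant over $\mathcal S$ form the set

$$
\mathcal I:=\{i\le m\mid x_i=p_i\ \ \forall Z\in\mathcal S\}.
$$

One would like to recognize $\mathcal I$ from the individual traces $\mathrm{tr}_i(Z):=y_{ii}-\|x_i\|^2$, introduced in [1]. Zero trace at an interior solution was shown to be sufficient by Tseng [10, Proposition 4.1] for SDP and by Wang et al. [11] for ESDP; also see So and Ye [8]. The main theorem of Pong and Tseng [6, Theorem 1] is that, for ESDP, it is also necessary. They used this to justify a trace test for noisy distances [6, Theorems 3 and 4]. (We follow the numbering in the January 2009 version of [6].) The test was later carried over to ESDP with lower bound constraints by Pong [5] and to a sparse sum of squares relaxation by Gouveia and Pong [4]. For ESDP itself, we know of no earlier proofs simpler than those in [6].

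Our aims are two-fold. First, we simplify the proof of necessity; see Theorem 1. The proof in [6] propagates traces through a connected component of $\mathcal I$ and selects an interior solution that misplaces every neighbor of the component. It then mixes this solution with $Z^{\rm true}$, shows by a matrix identity that the boundary blocks become nonsingular, and rotates the component with $Y$ held fixed. We keep the idea of mixing with $Z^{\rm true}$ and then moving a group of sensors. However, we first eliminate $Y$, after which positions enter only through their differences and a translation suffices. We also read off the group to be moved from one arbitrary solution. Our proof of necessity thus uses no interior solution, no paths or components, and no connectivity assumption. It also covers $d=1$, where there are no small rotations.

Second, we derive the results for noisy distances from one first-order condition; see Lemma 2 and Theorem 3. This replaces both the rank and eigenvalue analysis in the proof of [6, Theorem 3] and the determinant estimates in the proof of [6, Theorem 4]. It also shows that the traces of sensors outside $\mathcal I$ stay above a fixed threshold even when the tolerances are large.

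Throughout, $\|\cdot\|$ is the Euclidean norm and $\langle A,B\rangle$ is the trace of $A^TB$. Absolute values and inequalities of vectors are componentwise. For an anchor $j$ we set $x_j:=p_j$ and $\mathrm{tr}_j(Z):=0$. No result of [6] is assumed.

## 2 A scalar description of the ESDP solutions

Individual traces are nonnegative on $\mathcal F$, since $\mathrm{tr}_i(Z)=\det Z_{\{i\}}$. For $Z,Z'\in\mathcal F$, the parallelogram law gives

$$
\mathrm{tr}_i\Big(\frac{Z+Z'}2\Big)=\frac12\mathrm{tr}_i(Z)+\frac12\mathrm{tr}_i(Z')+\frac14\|x_i-x_i'\|^2; \tag{5}
$$

compare [6, Eq. (6)].

The next lemma describes $\mathcal S$ by positions and traces alone. The Schur complement bound behind it appears in [10, Proposition 3.1] and [6, Lemma 2]. What matters here is that the resulting inequalities are also sufficient.

**Lemma 1.** *Let $x_i\in\mathbb R^d$ and $t_i\ge0$ for $i\le m$, and let $x_j=p_j$ and $t_j=0$ for $j>m$. Some $Z\in\mathcal S$ has positions $x_i$ and individual traces $t_i$ if and only if*

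$$
\Big|\,\|x_i-x_j\|^2+t_i+t_j-d_{ij}^2\,\Big|\ \le\ 2\sqrt{t_it_j}\qquad\forall(i,j)\in\mathcal A. \tag{6}
$$

**Proof.** The data determine $X$ and $y_{ii}=\|x_i\|^2+t_i$, leaving one free entry $y_{ij}$ for each edge of $\mathcal A^s$. Put $c_{ij}:=y_{ij}-x_i^Tx_j$ on these edges and $c_{ij}:=0$ on the others. By (2) and by taking the Schur complement of $I_d$ in each block,

$$
\ell_{ij}(Z)=\|x_i-x_j\|^2+t_i+t_j-2c_{ij},\qquad Z\in\mathcal F\iff|c_{ij}|\le\sqrt{t_it_j}\ \ \forall(i,j)\in\mathcal A. \tag{7}
$$

Thus the $c_{ij}$ range independently over the intervals $[-\sqrt{t_it_j},\sqrt{t_it_j}]$, which reduce to $\{0\}$ on edges with an anchor. They can be chosen to give $\ell_{ij}(Z)=d_{ij}^2$ on all edges exactly when (6) holds. ∎

## 3 Trace test for ESDP: the noiseless case

We now prove the main result, using Lemma 1 and (5). Part (a) is [6, Theorem 1]. Part (b) is the known converse [10, 11], whose usual proof we include for completeness.

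**Theorem 1.** *Suppose $\delta=0$.*

**(a)** *If $i\in\mathcal I$, then $\mathrm{tr}_i(Z)=0$ for every $Z\in\mathcal S$.*

**(b)** *If $i\le m$ and $\mathrm{tr}_i(Z)=0$ for some $Z\in\mathrm{ri}(\mathcal S)$, then $i\in\mathcal I$.*

**Proof.** (a) Let $Z\in\mathcal S$ have positions $x_i$ and traces $t_i$, and let

$$
\mathcal K:=\{i\mid x_i=p_i,\ t_i>0\}.
$$

This set contains no anchor. It suffices to find a solution that misplaces every sensor in $\mathcal K$, since then $\mathcal K\cap\mathcal I=\emptyset$. Let $\bar x_i$ and $\bar t_i$ be the positions and traces of $\bar Z:=(Z+Z^{\rm true})/2\in\mathcal S$.

Consider an edge $(i,j)$ with $i\in\mathcal K$ and $j\notin\mathcal K$. If $x_j=p_j$, then (6) would read $t_i+t_j\le2\sqrt{t_it_j}$, forcing $t_j=t_i>0$ and $j\in\mathcal K$. Hence $h:=\frac14\|x_j-p_j\|^2>0$. Since $\bar x_i=x_i=p_i$, (5) and the parallelogram law give

$$
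\bar t_i=\frac{t_i}2,\qquad \bar t_j=\frac{t_j}2+h,\qquad \|\bar x_i-\bar x_j\|^2=\frac{\|x_i-x_j\|^2+d_{ij}^2}2-h.
$$

In passing from $Z$ to $\bar Z$, the left side of (6) is therefore halved, and so is at most $\sqrt{t_it_j}$. The right side becomes $\sqrt{t_it_j+2ht_i}$. Thus, at $\bar Z$, inequality (6) is strict on every edge with exactly one end in $\mathcal K$.

Now add a common vector $w\neq0$ to all $\bar x_i$, $i\in\mathcal K$, keeping all traces and all other positions. The strict inequalities persist if $w$ is small, and (6) is unchanged on the remaining edges. By Lemma 1, some solution places each $i\in\mathcal K$ at $p_i+w\ne p_i$.

(b) Take any $Z'\in\mathcal S$. For small $\epsilon>0$, both matrices $Z\pm\epsilon(Z'-Z)$ lie in $\mathcal S$. Applying (5) to them gives $0=\mathrm{tr}_i(Z)\ge\epsilon^2\|x_i'-x_i\|^2$. Hence the position of sensor $i$ is constant over $\mathcal S$. ∎

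Lemma 1 and Theorem 1 also yield the connectivity property [6, Theorem 2]. This time we change the traces and keep the positions.

**Theorem 2.** *Suppose $\delta=0$. From each $i\in\mathcal I$ there is a path in $\mathcal G$ to an anchor that visits no sensor outside $\mathcal I$.*

**Proof.** Let $\mathcal K$ be the set of $i\in\mathcal I$ with no such path, and take $Z\in\mathrm{ri}(\mathcal S)$, with traces $t_i$. By Theorem 1(a), $t_i=0$ on $\mathcal K$, so both sides of (6) vanish on every edge meeting $\mathcal K$. Any $j\notin\mathcal K$ adjacent to $\mathcal K$ must be a sensor outside $\mathcal I$, so $t_j>0$ by Theorem 1(b).

Raise $t_i$ to $\epsilon>0$ for all $i\in\mathcal K$. Then (6) becomes $2\epsilon\le2\epsilon$ on edges inside $\mathcal K$ and $\epsilon\le2\sqrt{\epsilon t_j}$ on edges leaving $\mathcal K$. For small $\epsilon$, Lemma 1 gives a solution with positive trace at every sensor of $\mathcal K\subseteq\mathcal I$. By Theorem 1(a), $\mathcal K=\emptyset$. ∎

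## 4 Trace test for robust ESDP: the noisy case

In this section we need the standing assumption of [6].

**Assumption 1.** *Every sensor is joined to some anchor by a path in $\mathcal G$.*

Given tolerances $\rho>|\delta|$, the robust ESDP relaxation of [6] replaces $\mathcal S$ by the closed convex set

$$
\mathcal S^{\rho,\delta}:=\left\{Z\in\mathcal F\ \middle|\ |\ell_{ij}(Z)-d_{ij}^2-\delta_{ij}|\le\rho_{ij}\ \ \forall(i,j)\in\mathcal A\right\}\ \supseteq\ \mathcal S. \tag{8}
$$

Each $Z$ in this set has $|\ell_{ij}(Z)-d_{ij}^2|\le2\rho_{ij}$. By (7), its positions and traces satisfy

$$
\|x_i-x_j\|^2+(\sqrt{t_i}-\sqrt{t_j})^2\le\ell_{ij}(Z)\le d_{ij}^2+2\rho_{ij}\qquad\forall(i,j)\in\mathcal A.
$$

Following paths from the anchors bounds all $x_i$ and $t_i$, and then (7) bounds $Y$. Hence the sets $\mathcal S^{\rho,\delta}$ are compact, and they are uniformly bounded when $\rho$ is bounded.

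The analytic center $Z^{\rho,\delta}$ is the minimizer over $\mathcal S^{\rho,\delta}$ of

$$
B(Z):=-\sum_{b\in\mathcal B}\ln\det Z_b,
$$

with $B(Z)=\infty$ if a block is singular. Since $\rho>|\delta|$, slightly increasing each $y_{ii}$ in $Z^{\rm true}$ gives a point of $\mathcal S^{\rho,\delta}$ where $B$ is finite. As $B$ is lower semicontinuous and strictly convex where finite, $Z^{\rho,\delta}$ exists, is unique, and has positive definite blocks. The preceding bounds show that

$$
\text{as }|\delta|<\rho\to0,\quad Z^{\rho,\delta}\text{ stays bounded and all its cluster points lie in }\mathcal S. \tag{9}
$$

The following lemma compares the center with every other point of $\mathcal S^{\rho,\delta}$. It adapts the classical argument that encloses a convex set in an ellipsoid about its analytic center; see Sonnevend [9] and [2, Section 8.5.3]. Let

$$
\nu:=\sum_{b\in\mathcal B}|b|=2|\mathcal A^s|+m.
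$$

**Lemma 2.** *Suppose Assumption 1 holds and $|\delta|<\rho$. For all $Z\in\mathcal S^{\rho,\delta}$, $i\le m$, and $b\in\mathcal B$,*

$$
\mathrm{tr}_i(Z)+\|x_i-x_i^{\rho,\delta}\|^2\le\nu\,\mathrm{tr}_i(Z^{\rho,\delta}), \tag{10}
$$

$$
Z_b\preceq(\nu+d)\,Z_b^{\rho,\delta}. \tag{11}
$$

**Proof.** Write $Z^*:=Z^{\rho,\delta}$. The derivative of $B$ at $Z^*$ in the direction $Z-Z^*$ is nonnegative. Since $Z_b^*$ has order $|b|+d$, this says

$$
\sum_{b\in\mathcal B}s_b\le\nu,\qquad\text{where}\quad s_b:=\langle(Z_b^*)^{-1},Z_b\rangle-d.
$$

By block inversion,

$$
(Z_b^*)^{-1}=VC^{-1}V^T+\begin{pmatrix}0&0\\0&I_d\end{pmatrix},\qquad V:=\begin{pmatrix}I_{|b|}\\-X_b^*\end{pmatrix},\qquad C:=Y_b^*-(X_b^*)^TX_b^*\succ0.
$$

Thus $s_b=\langle C^{-1},V^TZ_bV\rangle\ge0$ for every $b$, and consequently $s_b\le\nu$ for every $b$.

For $b=\{i\}$ we have $C=\mathrm{tr}_i(Z^*)$ and $V^TZ_bV=\mathrm{tr}_i(Z)+\|x_i-x_i^*\|^2$, which gives (10). For any $b$, the positive semidefinite matrix $(Z_b^*)^{-1/2}Z_b(Z_b^*)^{-1/2}$ has trace $s_b+d\le\nu+d$, which gives (11). ∎

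The next theorem contains [6, Theorems 3 and 4], with the same constant in the error bound. Its proof uses Theorem 1, Lemma 2, and (9).

**Theorem 3.** *Suppose Assumption 1 holds.*

**(a)** *For all $i\le m$ and $|\delta|<\rho$,*

$$
\|x_i^{\rho,\delta}-p_i\|\le\sqrt{2|\mathcal A^s|+m}\ \big(\mathrm{tr}_i(Z^{\rho,\delta})\big)^{1/2}.
$$

**(b)** *If $i\in\mathcal I$, then $\mathrm{tr}_i(Z^{\rho,\delta})\to0$ and $x_i^{\rho,\delta}\to p_i$ as $|\delta|<\rho\to0$.*

**(c)** *There exist $\bar\eta>0$ and $\bar\rho>0$ such that, for all $i\le m$ and $|\delta|<\rho$,*

$$
\begin{aligned}
\mathrm{tr}_i(Z^{\rho,\delta})&\ge\bar\eta&&\text{if }i\notin\mathcal I,\\
\mathrm{tr}_i(Z^{\rho,\delta})&<0.1\,\bar\eta&&\text{if }i\in\mathcal I\text{ and }\|\rho\|_\infty\le\bar\rho.
\end{aligned}
$$

**(d)** *All cluster points of $Z^{\rho,\delta}$ as $|\delta|<\rho\to0$ lie in $\mathrm{ri}(\mathcal S)$.*

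**Proof.** By (8), Lemma 2 applies to every $Z\in\mathcal S$.

(a) Take $Z=Z^{\rm true}$ in (10).

(b) By Theorem 1(a), the continuous function $\mathrm{tr}_i$ vanishes on $\mathcal S$. The first limit follows from (9), and the second then follows from (a).

(c) Fix $Z^0\in\mathrm{ri}(\mathcal S)$. By Theorem 1(b), we can choose $\bar\eta>0$ with $\nu\bar\eta\le\mathrm{tr}_i(Z^0)$ for all sensors $i\notin\mathcal I$. The first inequality follows from (10) with $Z=Z^0$. The second follows from (b).

(d) Let $\bar Z$ be a cluster point, so that $\bar Z\in\mathcal S$ by (9). Let $Z\in\mathcal S$ and $\epsilon:=1/(\nu+d)$. Passing to the limit in (11) gives $\epsilon Z_b\preceq\bar Z_b$ for all $b$. Hence $\bar Z+\epsilon(\bar Z-Z)$ has positive semidefinite blocks. It also satisfies the affine constraints defining $\mathcal S$, so it lies in $\mathcal S$. Thus every segment in $\mathcal S$ ending at $\bar Z$ can be prolonged beyond $\bar Z$ within $\mathcal S$. This property characterizes the relative interior points of a nonempty convex set [7, Theorem 6.4]. ∎

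The argument for (d) is akin to the standard proof that limit points of the SDP central path have maximal rank; see [3].

## 5 Extensions and open questions

Lemma 1 depends on choosing each $y_{ij}$ separately, which the constraint $Z\succeq0$ does not permit. Pong and Tseng [6, Section 8] asked whether Theorem 1(a) nevertheless holds for the full SDP relaxation. The following example, which is not needed for the proofs above, shows that it does not.

**Example 1.** Let $d=2$ and $\delta=0$. Take four mutually adjacent sensors, labeled $k=0,1,2,3$, with $p_k=(k,0)^T$. For $k=1,2,3$, join sensor $k$ to the two anchors $(-6/k,\pm1)^T$.

As in [8], factor $Y-X^TX=(v_k^Tv_l)_{k,l}$. The SDP solutions then correspond to points $q_k=(x_k,v_k)\in\mathbb R^2\times\mathbb R^4$ that realize all edge lengths, with the anchors placed in $\mathbb R^2\times\{0\}$. The individual traces are $\|v_k\|^2$.

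By the equality case of the triangle inequality, the distances between sensors force $q_k=q_0+ku$ with $\|u\|=1$. For $k=1,2,3$, the point $q_k$ is equidistant from its two anchors, so its second coordinate is zero. The same is then true of $q_0$ and $u$. Let $\alpha$ and $\beta$ be the first coordinates of $q_0$ and $u$. The distance equations for the anchors reduce to

$$
2(q_0^Tu)\,k^2+\big(\|q_0\|^2+12\beta-12\big)\,k+12\alpha=0,\qquad k=1,2,3.
$$

A polynomial of degree at most two with three roots is zero, so $\alpha=0$. Hence $x_0=p_0$ in every SDP solution. On the other hand, $q_k=(-k,0,\sqrt{24},0,0,0)^T$ satisfies all the equations and gives sensor $0$ the individual trace $24$.

The example relies on collinear sensors and specially placed anchors. Does Theorem 1(a) hold for the full SDP relaxation when the true positions are generic? We have also not addressed the question, raised in [6], of whether $Z^{\rho,\delta}$ converges as $|\delta|<\rho\to0$.
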